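# The Speed That Replaces Foresight in Pursuit-Evasion Games with Polygonal Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pursuer of speed $\alpha>1$ who knows the future path of a unit-speed evader can keep it inside its initial dominance region. Huang, Liang, Xu and Deng showed that, among obstacles, a non-anticipative pursuer may be unable to do so. This article asks how much faster a non-anticipative pursuer must be to hold the same region. We determine the worst case exactly for planar polygonal environments and point capture. In every simply connected environment, the speed $2\alpha^2/\sqrt{4\alpha^2-1}$ suffices from every initial state. No smaller speed suffices for all environments with a single corner obstacle. Over all polygonal environments, the sharp speed is $\alpha+2$. Moreover, each fixed environment that is not simply connected requires $\alpha+2$, in the worst case over initial states, for all sufficiently large $\alpha$. As $\alpha\to\infty$, the extra speed therefore tends to $0$ or to $2$, and the topology of the environment decides which. We apply these results to target defense games.

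## 1. Introduction

The dominance region of an evader consists of the points that it can reach strictly before the pursuer can. Its use goes back to Isaacs [2]. In the open plane, a faster pursuer can capture the evader in the closure of this region by parallel pursuit [1, 3]. Dorothy et al. [4] achieved capture in any neighborhood of the region by state feedback. Zhao and Ji [5] and Ivanov and Koshkin [6] recently gave exact winning criteria for teams of pursuers in convex playing fields.

Less is known in the presence of obstacles. Oyler et al. [7] constructed the dominance region for polygonal obstacles. Yan et al. [8] gave sufficient conditions for defending a convex goal among such obstacles. The closest work is that of Huang, Liang, Xu and Deng [1]. They proved that the dominance region is the reachable region of the evader in the open-loop sense. They then asked when a non-anticipative strategy can prevent the evader from leaving it, and called such a strategy PELIDR. They found a counterexample with one corner and a general necessary condition. They also proved existence for a single corner whose vertex lies outside the closure of the region.

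These results do not say how large the failure is when no PELIDR strategy exists. In particular, they leave open whether the dominance region still gives any useful guarantee. We keep the region computed for speed $\alpha$ and ask:

> *What speed does a pursuer without foresight need in order to hold the region that a pursuer with foresight holds at speed $\alpha$?*

Paying for missing information with speed is an idea from online scheduling [12]. The nearest quantitative result on pursuit that we know is due to Abel et al. [9]. In a different game, with the players on opposite sides of the boundary of a simple polygon, they approximate the critical speed by a ratio of distances within a factor of about $10.9$. We have not found the question above in the literature.

Write
$$B(\alpha)=\frac{2\alpha^2}{\sqrt{4\alpha^2-1}}=\alpha+\frac1{8\alpha}+O(\alpha^{-3}).$$
For planar polygonal environments, point capture and $\alpha>1$, our contributions are the following.

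(a) In every simply connected environment, speed $B(\alpha)$ suffices. The initial state and the number and location of the corners are unrestricted (Theorem 1).

(b) Every corner protruding into the environment makes some extra speed necessary. A single thin corner already shows that $B(\alpha)$ is optimal (Theorem 7).

(c) In arbitrary environments, speed $\alpha+2$ suffices, and this is optimal for each $\alpha>1$ (Theorem 9).

(d) Every fixed environment that is not simply connected attains the worst case $\alpha+2$ for all large $\alpha$ (Theorem 10).

(e) The critical speed for defending an arbitrary closed target has sharp bounds in terms of one ratio of shortest path distances, whenever that ratio exceeds $1$ (Corollary 13).

The proof of (a) uses nonpositive curvature, a viewpoint developed for pursuit games by Alexander, Bishop and Ghrist [10]. Its new ingredient is a form of parallel pursuit in which the pursuer builds a coordinate system from its past lines of sight and reuses it when the evader turns back.

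Section 2 sets up the problem. Sections 3 and 4 prove the upper and lower bounds for simply connected environments. Section 5 treats general environments, Section 6 gives the application, and Section 7 concludes. Three geometric lemmas are proved in the appendices.

## 2. Preliminaries

### 2.1 Notions

We write $\|\cdot\|$ for the Euclidean norm and $s_+=\max\{s,0\}$.

An *environment* is a closed connected set $X\subseteq\mathbb R^2$ that is a surface with boundary, where the boundary consists of finitely many segments, rays and lines. Its shortest path distance is $d$. Closed balls of $(X,d)$ are compact, and shortest paths exist and are broken lines. A vertex is *reflex* if its angle inside $X$ exceeds $\pi$.

A *Hadamard surface* is a smooth, complete, simply connected Riemannian surface of curvature $K\le0$. Any two of its points are joined by a unique geodesic, which is a shortest path and depends smoothly on them. We fix an orientation on each such surface.

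### 2.2 The game and the information pattern

The pursuer and the evader start at distinct points $p_0,e_0\in X$. An evader trajectory is a $1$-Lipschitz map $e:[0,\infty)\to(X,d)$ with $e(0)=e_0$.

For $\beta>1$, a *$\beta$-strategy* assigns to each $e$ a $\beta$-Lipschitz trajectory $p$ with $p(0)=p_0$. It must be non-anticipative: evader trajectories that agree on $[0,t]$ receive responses that agree on $[0,t]$. The capture time is
$$t_f=\inf\{t:p(t)=e(t)\}.$$

In [1], the players have constant speed and piecewise continuous controls. Remark 6 shows that our bounds on the critical speed also hold in that class.

### 2.3 Dominance region and critical speed

Put
$$\phi_\alpha(x)=d(x,p_0)-\alpha\,d(x,e_0),\qquad \mathcal D_\alpha=\{x\in X:\phi_\alpha(x)>0\}.$$
A strategy *holds* $\mathcal D_\alpha$ if $e(t)\in\mathcal D_\alpha$ for every $e$ and every $t<t_f$. A PELIDR strategy is thus an $\alpha$-strategy that holds $\mathcal D_\alpha$.

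**Definition.** For $\alpha>1$, the *critical speed* of $X$ is
$$\beta^*(X,\alpha)=\sup_{p_0\ne e_0}\ \inf\{\beta>1:\text{some $\beta$-strategy holds }\mathcal D_\alpha\}.$$

This number is unchanged when $X$ is scaled. It is at least $\alpha$. Indeed, an evader running toward $p_0$ leaves $\mathcal D_\alpha$ at time $d(p_0,e_0)/(\alpha+1)$ and cannot be captured before time $d(p_0,e_0)/(\beta+1)$.

## 3. Sufficient speed in simply connected environments

The function $B$ is an increasing bijection from $(1/\sqrt2,\infty)$ onto $(1,\infty)$. We allow this whole range of $\alpha$ in the main theorem, so that every faster pursuer is covered.

**Theorem 1.** *Let $X$ be a simply connected environment, $\alpha>1/\sqrt2$ and $\beta=B(\alpha)$. For every initial state there is a $\beta$-strategy such that, for every $e$ and every $t\ge0$,*
$$d(p(t),e(t))\le\min\Big\{\frac\beta\alpha\,\phi_\alpha(e(t))_+,\ \big(d(p_0,e_0)-(\beta-1)t\big)_+\Big\}.\tag{1}$$
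*In particular, the strategy holds $\mathcal D_\alpha$, and $t_f\le d(p_0,e_0)/(\beta-1)$.*

Define $\theta\in(0,\pi/2)$ by $\sin(\theta/2)=1/(2\alpha)$. Then
$$\beta\sin\theta=1,\qquad \beta\cos(\theta/2)=\alpha.\tag{2}$$
These identities explain the constant. In parallel pursuit, the heading of the pursuer differs from the line of sight by at most $\theta$. While the evader moves to one side, the heading lies in $[0,\theta]$, so the pursuer advances at rate at least $\alpha$ in the direction $\theta/2$. The proof must give a meaning to this direction among obstacles, and must deal with an evader that changes sides.

We first work on a Hadamard surface $M$, whose distance is also written $d$ in Sections 3.1–3.3. Section 3.4 transfers the result to $X$.

### 3.1 Coordinates made of sight lines

Let $q(y)$ be a smooth curve in $M$, and let $(U,N)$ be a positive orthonormal frame that is parallel along $q$. Suppose that
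$$q'=\sigma'U+N$$
for a smooth function $\sigma(y)$. We call the map
$$\Phi(\xi,y)=\exp_{q(y)}\big((\xi-\sigma(y))U(y)\big),\qquad\xi\in\mathbb R,\tag{3}$$
a *band*. The unit-speed geodesics $\Phi(\cdot,y)$ are its *sight lines*.

A *chart* is a continuous map $\Phi:\mathbb R\times[y_-,y_+]\to M$ that is a band over each closed interval of a finite subdivision of $[y_-,y_+]$. The data $q$ and $\sigma$ may jump from one band to the next. A single unit-speed geodesic is a chart with $y_-=y_+$.

**Lemma 2.** *Every chart has the following properties.*

*(a) In each band the metric is $d\xi^2+J^2dy^2$. Here $J\ge1$, and $J(\cdot,y)$ is nondecreasing on $[\sigma(y),\infty)$.*

*(b) $d(\Phi(z),\Phi(z'))\ge\|z-z'\|$ for all $z,z'$.*

*(c) The image of $\Phi$ is closed and convex, and is bounded by the sight lines $y=y_\pm$.*

The proof is given in Appendix A.

### 3.2 A steering law that creates new sight lines

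Let $p\ne e$ and $\rho=d(p,e)$. Let $(U,N)$ be the positive orthonormal frame along the geodesic from $p$ to $e$ in which $U$ is the tangent vector. Along this geodesic, solve
$$j''=-Kj,\qquad j(0)=1,\quad j'(0)=0.$$
Since $K\le0$, we have $j\ge1$. Consider the law
$$\dot p=\sqrt{\beta^2-v^2}\,U+vN,\qquad v=\frac{\langle\dot e,N\rangle}{j(\rho)}.\tag{4}$$
In the Euclidean plane $j=1$, and (4) is classical parallel pursuit.

**Lemma 3.** *Let $e$ be a geodesic of speed at most $1$ on a compact time interval, and let $p$ start at a different point. Then (4) has a unique solution until the interval ends or capture occurs. Before capture, $U$ is parallel along $p$, and $v$ is either identically zero or never zero.*

*Proof.* Since $|v|\le1<\beta$, the right side of (4) is smooth for $p\ne e$ and has norm $\beta$. This gives existence and uniqueness.

Consider the variation $(r,t)\mapsto\exp_{p(t)}(rU(t))$. The normal component $Y(r)$ of its Jacobi field satisfies $Y''=-KY$ and
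$$Y(0)=v,\qquad Y(\rho)=\langle\dot e,N\rangle=vj(\rho),\qquad Y'(0)=\langle DU/dt,N\rangle .$$
The solution $Y-vj$ vanishes at two points. As $K\le0$, it vanishes identically. Hence $Y'(0)=0$, and the unit field $U$ is parallel.

Suppose that $v(t_1)=0$. Then the evader moves on the complete geodesic through $p(t_1)$ and $e(t_1)$. Motion of $p$ along that geodesic at speed $\beta$ solves (4) near $t_1$. By uniqueness, $v=0$ near $t_1$. The zero set of $v$ is therefore both open and closed. ∎

### 3.3 The strategy on a Hadamard surface

**Proposition 4.** *Fix times $0=t_0<t_1<\cdots$ tending to infinity, and distinct points $p_0,e_0\in M$. Suppose that $e$ is a geodesic of speed at most $1$ on each $[t_k,t_{k+1}]$. Then there is a $\beta$-Lipschitz response $p$ that satisfies (1) in $M$. For each $k$, its restriction to $[0,t_k]$ depends only on the restriction of $e$ to $[0,t_k]$.*

*Proof.* **Step 1: construction.** After capture we put $p=e$. Before capture we maintain a chart, which is only ever extended, in which both players lie on the same sight line:
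$$p=\Phi(\xi_p,y),\qquad e=\Phi(\xi_e,y),\qquad \sup\sigma\le\xi_p<\xi_e.\tag{5}$$
In particular, $d(p,e)=\xi_e-\xi_p$. The initial chart is the geodesic through $p_0$ and $e_0$, with $y=\xi_p=\sigma=0$.

Let $S$ be the image of the chart at time $t_k$. By Lemma 2(c), the times in $[t_k,t_{k+1}]$ at which $e\in S$ form an interval $[t_k,s]$. We use two modes, each stopped if capture occurs.

*Old sight lines, on $[t_k,s]$.* Define $(\xi_e,y)=\Phi^{-1}(e)$. These coordinates are piecewise smooth, because a geodesic either lies in a given sight line or meets it at most once. The pursuer takes the position $\Phi(\xi_p,y)$, where
$$\dot\xi_p=\sqrt{\beta^2-1+\dot\xi_e^{\,2}}.$$
By (5) and Lemma 2(a), $J(\xi_p,y)\le J(\xi_e,y)$. The squared speed of the pursuer is therefore at most
$$\beta^2-1+\dot\xi_e^{\,2}+J(\xi_e,y)^2\dot y^2\le\beta^2 .$$

*New sight lines, on $[s,t_{k+1}]$ if $s<t_{k+1}$.* The pursuer uses (4), and we set
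$$\dot y=v,\qquad\dot\xi_p=\sqrt{\beta^2-v^2}.$$
The evader leaves $S$ transversally, since a geodesic tangent to a sight line stays in it. Thus either $v(s)>0$ and $y(s)=y_+$, or $v(s)<0$ and $y(s)=y_-$. By Lemma 3, $v$ keeps its sign.

We may therefore define $q(y(t))=p(t)$ and $\sigma(y(t))=\xi_p(t)$. Then $q'=\sigma'U+N$, and the frame is parallel by Lemma 3. These data define a band. At $y(s)$ it agrees with the old chart, so it extends that chart. We put $\xi_e=\xi_p+d(p,e)$.

In both modes $\xi_p$ increases, so (5) is preserved.

**Step 2: capture time.** Lemma 2(a) gives $\dot\xi_e^{\,2}+\dot y^2\le1$. In both modes it follows that
$$\dot\xi_p\ge\sqrt{\beta^2-1+\dot\xi_e^{\,2}}\ge\max\big\{\beta|\dot\xi_e|,\ \beta-1+|\dot\xi_e|\big\}.\tag{6}$$
The last inequality follows by squaring and using $|\dot\xi_e|\le1$. Hence $\xi_e-\xi_p$ decreases at rate at least $\beta-1$. This proves the second bound in (1).

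**Step 3: confinement.** Fix $t<t_f$. By symmetry, assume $y(t)\ge0$. Put
$$L=\xi_p\cos(\theta/2)+y\sin(\theta/2).$$

The upper end $y_+$ grows only in the second mode with $v>0$, and then $y=y_+$. List the intervals on which this happens, stopping when $y$ first reaches the value $y(t)$. Call them $[s_1,s_1'],\dots,[s_r,s_r']$. The list is empty if $y(t)=0$. Otherwise,
$$y(s_1)=0,\qquad y(s_{i+1})=y(s_i'),\qquad y(s_r')=y(t).$$
These intervals and the gaps left by them partition $[0,t]$. We claim that each part $[u,u']$ satisfies
$$L(u')-L(u)\ge\alpha\,d(e(u),e(u')).\tag{7}$$

On a listed interval, $(\dot\xi_p,\dot y)=\beta(\cos\psi,\sin\psi)$ with $0\le\psi\le\theta$, because $0<\dot y\le1$. By (2),
$$\dot L=\beta\cos(\psi-\theta/2)\ge\alpha.$$
Since $e$ is $1$-Lipschitz, (7) follows.

On a gap, $y(u)=y(u')$. The points $e(u)$ and $e(u')$ lie on the same sight line, whatever the evader did in between. By (6) and (2),
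$$L(u')-L(u)\ge\beta\cos(\theta/2)\,|\xi_e(u')-\xi_e(u)|=\alpha\,d(e(u),e(u')).$$

Summing (7) gives $L(t)\ge\alpha\,d(e_0,e(t))$. Finally, $p_0=\Phi(0,0)$, so Lemma 2(b) yields
$$
\begin{aligned}
d(p_0,e(t))&\ge\xi_e(t)\cos(\theta/2)+y(t)\sin(\theta/2)\\
&=L(t)+\frac\alpha\beta\,d(p(t),e(t))\\
&\ge\alpha\,d(e_0,e(t))+\frac\alpha\beta\,d(p(t),e(t)).
\end{aligned}
$$
This is the first bound in (1). For $t\ge t_f$, the left side of (1) is zero. ∎

### 3.4 Proof of Theorem 1

We need one more lemma, which is proved in Appendix B.

**Lemma 5.** *Let $X$ be a simply connected environment and $\eta>0$. There are a Hadamard surface $M$, a $1$-Lipschitz map $R:M\to X$ and a map $\iota:X\to M$ such that $R\circ\iota$ is the identity and*
$$d(x,x')\le d_M(\iota x,\iota x')\le d(x,x')+\eta\qquad(x,x'\in X).$$

*Proof of Theorem 1.* For $n\ge1$, put $h=1/n$ and apply Lemma 5 with $\eta=h^2$. Let $t_k=k(h+h^2)$. Given $e$, define a virtual evader $\tilde e$ in $M$ by
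$$\tilde e(0)=\iota e_0,\qquad\tilde e(t_{k+1})=\iota e(kh)\quad(k\ge0),$$
with geodesic interpolation. Its speed is at most $1$. For $t\in[t_k,t_{k+1}]$,
$$d_M(\tilde e(t),\iota e(t))\le(h+h^2)+(t-kh)+h^2\le(5+t)h.\tag{8}$$

Let $\tilde p$ be the response of Proposition 4 starting at $\iota p_0$, and put $p_n=R\circ\tilde p$. The restriction of $\tilde e$ to $[0,t_{k+1}]$ is known at time $kh\le t_k$. Hence $e\mapsto p_n$ is a $\beta$-strategy in $X$. Moreover,
$$d(p_n(t),e(t))\le d_M(\tilde p(t),\tilde e(t))+(5+t)h.$$
By (8) and Lemma 5, the right side of (1) for the virtual game converges to that for the real game. So $\limsup_n d(p_n(t),e(t))$ is at most the right side of (1).

It remains to take a limit of strategies; compare the compactness arguments in [14]. Fix one nonprincipal ultrafilter on $\mathbb N$. For every $e$ and $t$, let $p(t)$ be the limit of $p_n(t)$ along it. This limit exists because all $p_n(t)$ lie in the closed ball of radius $\beta t$ about $p_0$.

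The limit trajectory is $\beta$-Lipschitz and satisfies (1). If two evader trajectories agree on $[0,t]$, then so do their responses for every $n$, and hence so do the limits. Thus $e\mapsto p$ is a $\beta$-strategy.

For $t<t_f$ the left side of (1) is positive, which gives the last two assertions. ∎

**Remark 6.** Let $\alpha>1$. At any speed $\beta>B(\alpha)$, the region can also be held with the constant-speed, piecewise continuous controls of [1].

To see this, write $\beta=B(\alpha')$ with $\alpha'>\alpha$. Let $p$ be the response of Theorem 1 for $\alpha'$, with capture time $\tau$. The real pursuer visits $p(kh)$ at time $(k+1)h$ along broken lines, spending surplus length by moving back and forth. At the first sampling time $kh\ge\tau$, it is within $(\beta+1)h$ of the evader. It then goes to $e(kh)$ and follows the evader's track, and captures by time $\tau+O(h)$. Up to time $\tau$, the evader lies in the compact set $\{\phi_{\alpha'}\ge0\}$, which is contained in the relatively open set $\mathcal D_\alpha$. A small $h$, independent of $e$, therefore suffices.

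The strategy in Theorem 9 also respects this control class. All our lower bounds use only unit-speed broken lines for the evader. Consequently, all our bounds on $\beta^*$ hold in the model of [1].

## 4. Necessary speed at a corner

The counterexample in [1, Section 4.1] uses two shortest paths of the evader that share an initial segment. We optimize that mechanism and find that it matches Theorem 1.

**Theorem 7.** *Let $\alpha>1$.*

*(a) If an environment $X$ has a reflex vertex of angle $\omega$, then*
$$\beta^*(X,\alpha)\ge\frac{2\alpha^2}{\sqrt{4\alpha^2-\cos^2(\omega/2)}}>\alpha .$$

*(b) If $X$ is the complement of an open half-strip, then $\beta^*(X,\alpha)=B(\alpha)$.*

*Thus $B(\alpha)$ is the maximum of $\beta^*(X,\alpha)$ over simply connected environments. It is also the supremum over environments with a single corner obstacle.*

*Proof.* (a) Write $\omega=\pi+2\varphi$ with $0<\varphi<\pi/2$. After a similarity, $X$ coincides in a disc of radius $10\alpha$ about the origin with the sector of polar angles $[-\pi-\varphi,\varphi]$. Place $e_0$ at radius $1$ and angle $-\pi-\varphi$. Put
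$$x_\pm=(\cos\varphi,\pm\sin\varphi),\qquad p_0=\Big(\cos\varphi+\sqrt{4\alpha^2-\sin^2\varphi},\ 0\Big).$$
The shortest paths from $e_0$ to $x_\pm$ pass through the origin and have length $2$. Also $d(p_0,x_\pm)=2\alpha$. Hence $x_\pm\notin\mathcal D_\alpha$.

Let $e^\pm$ follow these paths at unit speed. A $\beta$-strategy that holds $\mathcal D_\alpha$ captures each of them by time $2$. Let $\bar p^\pm$ equal the response until capture and equal $e^\pm$ afterwards. These paths are $\beta$-Lipschitz, agree on $[0,1]$, and satisfy $\bar p^\pm(2)=x_\pm$. Their common position at time $1$ is therefore within Euclidean distance $\beta$ of each of $p_0,x_+,x_-$.

These three points form an acute triangle with sides $2\alpha,2\alpha,2\sin\varphi$. So $\beta$ is at least its circumradius, which is
$$\frac{2\alpha^2}{\sqrt{4\alpha^2-\sin^2\varphi}}.$$
Since $\sin^2\varphi=\cos^2(\omega/2)$, this proves (a).

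(b) By scaling, the obstacle is $(0,\infty)\times(-\delta,0)$ with $\delta>0$ as small as we wish. Take
$$e_0=(1,-\delta),\qquad x_\pm=(\pm1,0),\qquad p_0=\big(0,\sqrt{4\alpha^2-1}\big).$$
Then $d(e_0,x_\pm)\ge2$ and $d(p_0,x_\pm)=2\alpha$, so $x_\pm\notin\mathcal D_\alpha$. The evader reaches the origin at time $1+\delta$ and then goes to $x_+$ or $x_-$. The same argument gives $(1+\delta)\beta\ge B(\alpha)$. Let $\delta\to0$ and apply Theorem 1.

The final assertion follows from Theorem 1 and from (a) with $\omega\to2\pi$. ∎

**Example 8.** The counterexample of [1] has a corner obstacle of opening $10^\circ$ and $\alpha=1.5$. For that environment, Theorems 1 and 7 give
$$1.5902<\beta^*(X,1.5)<1.5910 .$$

## 5. Critical speed in environments with holes

### 5.1 The worst case for each speed ratio

**Theorem 9.** *For every $\alpha>1$, the supremum of $\beta^*(X,\alpha)$ over all environments is $\alpha+2$.*

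*Proof.* **Upper bound.** Let $d_0=d(p_0,e_0)$ and $\beta=\alpha+2$. The pursuer goes to $e_0$ by a shortest path and then follows the track $p(t)=e(\beta t-d_0)$ until capture. Capture occurs by time $d_0/(\alpha+1)$. At earlier times,
$$\phi_\alpha(e(t))\ge d_0-(\alpha+1)t>0.$$

**Lower bound.** Fix $1<\beta<\alpha+2$. Choose $\lambda\in(1,\alpha)$ with $\lambda>\beta-2$. Then choose $n$ so large that
$$\lambda\le\alpha\Big(1-\frac1n\Big),\qquad\lambda>\frac{\beta+1}n,\qquad\lambda-\frac4n>(\beta-2)_+.\tag{9}$$

Take a complete binary tree of depth $n$ with root $e_0$ and edges of length $1/n$. Join each leaf to a new vertex $p_0$ by a *spoke* of length $\lambda$. This graph $G$ is planar. Draw it with broken lines of the prescribed lengths, by starting with a small drawing and adding zigzags. Since $\lambda>1$, the graph distance $d_G$ between points of the tree is their distance in the tree.

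Fix a continuous retraction $R$ from a neighborhood of $G$ onto $G$. If $X$ is a sufficiently thin polygonal neighborhood of $G$, then
$$d_G(Ru,Ru')\le d(u,u')+1/n\qquad(u,u'\in X).\tag{10}$$
Otherwise, by the Arzelà–Ascoli theorem, violating paths in shrinking neighborhoods would have a limit in $G$ that is shorter than the $d_G$-distance between its ends. By (9) and (10), no leaf belongs to $\mathcal D_\alpha$.

Fix a $\beta$-strategy and write $z=R\circ p$. The evader descends the tree at unit speed, choosing a child at each time $k/n$, $0\le k<n$. If $z(k/n)$ is in the interior of the spoke of a leaf $\ell$, it chooses a child whose subtree does not contain $\ell$. Otherwise it chooses either child. Non-anticipativity makes this trajectory well defined step by step.

Suppose that capture occurs at a time $t\le1$. Let $s<t$ be the last time before $t$ at which $z=p_0$. Let $s'\le t$ be the first later time at which $z$ is in the tree. During $(s,s')$, the path $z$ is inside the spoke of the leaf $\ell=z(s')$. By (10),
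$$\beta(s'-s)\ge\lambda-1/n,$$
so $s'-s>1/n$ by (9). There is thus a decision time $k/n$ with $s<k/n\le s+1/n<s'$. From that time on, the evader moves away from $\ell$. Hence
$$d_G(\ell,e(t))\ge\Big(1-\frac kn\Big)+\Big(t-\frac kn\Big)\ge2(t-s)-\frac2n.$$
Applying (10) on $[s,s']$ and on $[s',t]$ gives
$$\beta(t-s)\ge\lambda+2(t-s)-4/n.$$
As $0<t-s\le1$, this contradicts (9). The evader therefore reaches a leaf uncaptured, and $\beta^*(X,\alpha)\ge\beta$. ∎

### 5.2 Every hole attains the worst case for large speed ratios

The preceding environments have many obstacles. For large $\alpha$, one hole of any polygonal shape has the same effect.

**Theorem 10.** *If an environment $X$ is not simply connected, there is a number $\alpha_0(X)$ such that*
$$\beta^*(X,\alpha)=\alpha+2\qquad\text{for all }\alpha\ge\alpha_0(X).$$

We use the following lemma, proved in Appendix C.

**Lemma 11.** *If $X$ is not simply connected, there are a simple closed polygon $\Gamma\subset X$, of length $2c$, and a $1$-Lipschitz map $g:X\to\mathbb R/2c\mathbb Z$ whose restriction to $\Gamma$ is an arclength coordinate.*

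The players will start at opposite points of $\Gamma$, so that the pursuer has two equally short routes. The evader moves away from the route that the pursuer takes, and meanwhile drifts sideways. This rule is similar to the "axially progressing, laterally opposing" strategy of [9]. A projection of the pursuer onto a loop around an obstacle appears in [11].

*Proof of Theorem 10.* Choose $e_0$ inside a side of $\Gamma$ and away from the vertices of $X$. There are Cartesian coordinates centered at $e_0$ and a number $0<m<c$ such that
$$H=\{(x,y):x^2+y^2\le m^2,\ y\ge0\}\subset X$$
and the diameter of $H$ lies in $\Gamma$. Normalize $g$ so that $g(x,0)=c+x$ on this diameter. Let $p_0$ be the point of $\Gamma$ with $g(p_0)=0$. Then
$$d(p_0,e_0)\le c,\qquad d(p_0,(\pm m,0))\le c-m.\tag{11}$$
On the convex set $H$, the distance $d$ is Euclidean. The map $g-c$ lifts to a $1$-Lipschitz real function $\tau$ on $H$ with $\tau(x,0)=x$.

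Put $\alpha_0=1+2c/m>3$, and let $\alpha\ge\alpha_0$. By the triangle inequality,
$$\phi_\alpha(u)\ge0\quad\Longrightarrow\quad d(u,e_0)\le\frac c{\alpha-1}\le\frac m2.\tag{12}$$

Fix $1<\beta<\beta'<\alpha+2$ and a $\beta$-strategy. Choose $0<h<m/2$ so small that
$$\frac{\alpha+2}{\beta'}(r-2\beta h)>r\qquad\text{for all }r\ge c/2.\tag{13}$$
Let $\gamma(t)$ be the continuous real lift of $g(p(t))$ with $\gamma(0)=0$. It is $\beta$-Lipschitz.

Define $e=(x,y)$ step by step. On $[kh,(k+1)h]$, it has the constant unit velocity for which $y$ increases and
$$x((k+1)h)=\gamma(kh)/\beta'.$$
This is possible because the required horizontal speed is at most $\beta/\beta'<1$. We obtain
$$|\beta'x(t)-\gamma(t)|\le2\beta h,\qquad\dot y\ge\sqrt{1-(\beta/\beta')^2}.\tag{14}$$
Continue until the first time $t_1$ at which $\phi_\alpha(e(t_1))=0$. By (12) and (14), this time is finite, and the evader stays in $H$ until then.

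Suppose that capture occurs at a time $t\le t_1$, at the point $u=(x,y)$. Assume $\gamma(t)\ge0$. The other case follows on replacing $(x,g)$ by $(-x,-g)$. Put $a=(m,0)$.

We have $\gamma(t)\equiv c+\tau(u)\pmod{2c}$ and $|\tau(u)|\le m/2<c/2$. Therefore
$$\gamma(t)\ge c+\tau(u)\ge\max\{c/2,\ c+m-\|u-a\|\}.$$
By (13) and (14), $x>0$ and
$$(\alpha+2)x>c+m-\|u-a\|.$$
Together with (11), this gives
$$
\begin{aligned}
d(p_0,u)&\le c-m+\|u-a\|\\
&<\alpha x+2\big(\|u-a\|-(m-x)\big)\\
&\le\alpha x+2(\|u\|-x)\\
&\le\alpha\|u\|.
\end{aligned}
$$
The third line uses $m-x\ge x$ and the fact that $s\mapsto\sqrt{s^2+y^2}-s$ is nonincreasing. The last line uses $\alpha\ge2$.

Thus $\phi_\alpha(u)<0$, which contradicts $t\le t_1$. The evader leaves $\mathcal D_\alpha$ before capture, so $\beta^*(X,\alpha)\ge\alpha+2$. Theorem 9 gives equality. ∎

Theorems 1 and 10, with the bound $\beta^*\ge\alpha$, give a dichotomy.

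**Corollary 12.** *For every environment $X$,*
$$\lim_{\alpha\to\infty}\big(\beta^*(X,\alpha)-\alpha\big)=\begin{cases}0&\text{if $X$ is simply connected},\\2&\text{otherwise}.\end{cases}$$

## 6. Application

Let $T\subset X$ be a nonempty closed target with $e_0\notin T$. It need not be convex or connected. Let $\beta_T$ be the infimum of the speeds $\beta>1$ for which some $\beta$-strategy keeps the evader out of $T$ before capture. Put
$$\alpha_T=\sup_{x\in T}\frac{d(x,p_0)}{d(x,e_0)}.$$
This number is determined by two shortest path distance functions, without solving a game.

**Corollary 13.** *Suppose that $\alpha_T>1$. Then $\alpha_T\le\beta_T\le\alpha_T+2$. If $X$ is simply connected, then*
$$\alpha_T\le\beta_T\le B(\alpha_T)<\frac2{\sqrt3}\,\alpha_T.$$
*In their respective classes of environments, $\alpha_T+2$ and $B(\alpha_T)$ are the smallest upper bounds that depend only on $\alpha_T$.*

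*Proof.* If $1<\beta<\alpha_T$, some $x\in T$ satisfies $d(x,p_0)>\beta\,d(x,e_0)$. Let the evader take a shortest path to $x$ at unit speed. A pursuer that captured it on the way could continue along that path and reach $x$ by time $d(x,e_0)$, which is impossible. This proves the lower bound.

The target is disjoint from $\mathcal D_{\alpha_T}$, so Theorems 1 and 9 give the upper bounds. For optimality, take $T=X\setminus\mathcal D_\alpha$, which has $\alpha_T=\alpha$, and use Theorems 7 and 9. ∎

In a simply connected environment, the open-loop test thus becomes a guarantee after a small speed margin is added. A margin of $6.1\%$ suffices at $\alpha_T=1.5$, and $3.3\%$ suffices at $\alpha_T=2$.

The strategy of Theorem 1 does not depend on the target, so several pursuers can use it independently. If their speeds are $\beta_i>1$, they confine the evader to the intersection of their regions $\mathcal D_{B^{-1}(\beta_i)}$.

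## 7. Conclusion

We determined how much speed replaces foresight, in the worst case, when a pursuer must hold a dominance region by point capture in a planar polygonal environment. The answer is $2\alpha^2/\sqrt{4\alpha^2-1}$ for simply connected environments and $\alpha+2$ in general.

Huang et al. [1] suggested the single corner as the basic model for environments with obstacles. In terms of worst-case speed, this is exactly right for simply connected environments, since no arrangement of corners exceeds the supremum for one corner. It fails for large $\alpha$ as soon as there is a hole.

Two questions remain. The strategy of Theorem 1 uses memory and is obtained as a limit, and we do not know a closed-form feedback law with the same guarantee. We also do not know how many holes are needed to approach $\alpha+2$ when $\alpha$ is close to $1$.

## Appendix A. Proof of Lemma 2

(a) In a band, $Y=\partial_y\Phi$ is a Jacobi field along each sight line. Differentiate the identities
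$$\Phi(\sigma(y),y)=q(y),\qquad\partial_\xi\Phi(\sigma(y),y)=U(y).$$
At $\xi=\sigma(y)$, this gives $Y=q'-\sigma'U=N$ and $D_\xi Y=0$. Hence $Y=JN$, where $N$ is transported along the sight line and
$$J_{\xi\xi}=-KJ,\qquad J(\sigma(y),y)=1,\qquad J_\xi(\sigma(y),y)=0.$$
Since $K\le0$, the function $J(\cdot,y)$ is convex, with minimum $1$ at $\sigma(y)$.

(b) Extend the chart to $\mathbb R^2$ by adding a band on each side. For these two bands take $\sigma=0$, and let $q$ be the geodesic with velocity $N$ at $q(y_\pm)=\Phi(0,y_\pm)$.

In every band, the differential of $\Phi$ preserves orientation and does not decrease norms. At a point of a sight line shared by two bands, the two half-neighborhoods are therefore mapped diffeomorphically to opposite sides of that line. Thus $\Phi$ is a local homeomorphism. Its local inverse is $1$-Lipschitz on small balls. At a shared sight line, this holds on each of the two convex half-balls, and hence on their union.

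A local homeomorphism from a complete length space to a connected Riemannian manifold that does not decrease the lengths of paths is a covering [13, Proposition I.3.28]. Since $M$ is simply connected, $\Phi:\mathbb R^2\to M$ is a homeomorphism. Its inverse is locally $1$-Lipschitz on a length space, and so is $1$-Lipschitz.

(c) By the homeomorphism just constructed, the image of the original chart is closed and is bounded by the sight lines $y=y_\pm$. A geodesic segment that left the image and returned would meet one of these lines twice. By uniqueness of geodesics it would lie in that line, a contradiction. ∎

## Appendix B. Proof of Lemma 5

We first enlarge $X$ to an abstract surface $\hat X$ without boundary. To each boundary edge $E$, attach a flat piece $E\times[0,\infty)$. At a vertex of angle $\omega<\pi$, insert a flat sector of angle $\pi-\omega$ between the two adjacent pieces. At a reflex vertex, glue the two pieces directly along their boundary rays.

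The surface $\hat X$ is complete. It deformation retracts to $X$, so it is simply connected. It is flat except at the reflex vertices, where the total angle is $\omega+\pi=2\pi\kappa$ with $1<\kappa<3/2$. Projecting each piece to its edge and each sector to its vertex defines a $1$-Lipschitz retraction $\hat X\to X$.

Near a reflex vertex, the metric is $dr^2+\kappa^2r^2d\vartheta^2$ with $\vartheta\in\mathbb R/2\pi\mathbb Z$. For small $\varepsilon>0$, choose a smooth convex function $f$ on $\mathbb R$ such that
$$f(r)=\kappa r\quad(r\ge\varepsilon),\qquad f'(r)=1\quad(r\le\varepsilon/2).$$
Then $f(r)\ge\kappa r$, and $f$ has a unique zero $r_0\in(-\kappa\varepsilon,0)$. Replace the conical disc $r\le\varepsilon$ by the cap
$$dr^2+f(r)^2d\vartheta^2,\qquad r_0\le r\le\varepsilon.$$
This cap is smooth and flat near its center $r=r_0$. Its curvature is $-f''/f\le0$, and its diameter is at most $5\varepsilon$. Making this replacement at all $\nu$ reflex vertices gives a Hadamard surface $M$.

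Since $f(r)\ge\kappa r$, collapsing each disc $r\le0$ to its vertex is a $1$-Lipschitz map $M\to\hat X$. Let $R$ be its composition with the retraction onto $X$. Let $\iota$ send each reflex vertex to the center of its cap, and every other point of $X$ to the corresponding point of $M$. Then $R\circ\iota$ is the identity, which gives the first inequality.

For the second, follow a shortest path of $X$. On entering a cap, replace the portion up to the last visit to that cap by a path of length at most $5\varepsilon$ inside it. This shows that
$$d_M(\iota x,\iota x')\le d(x,x')+5\nu\varepsilon.$$
Choose $\varepsilon$ with $5\nu\varepsilon\le\eta$. ∎

## Appendix C. Proof of Lemma 11

Every loop in $X$ is homotopic to a closed broken line that is no longer. A closed broken line is a closed walk in a finite plane graph. It therefore splits into simple closed polygons and segments traversed back and forth. Since $X$ is not simply connected, some simple closed polygon in $X$ must enclose a point $o\notin X$.

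Among the loops in $X$ with nonzero winding number about $o$, choose a shortest one, $\Gamma$. It exists by the Arzelà–Ascoli theorem, since such loops of bounded length lie in a bounded set and $o$ has positive distance from $X$. Let $2c>0$ be its length.

The loop $\Gamma$ is locally shortest, so it is a broken line. By the splitting above, it is simple. Orient it to have winding number $1$. The same splitting shows that
$$\text{every loop with winding number $k$ about $o$ has length at least }2c|k|.\tag{15}$$

We now use the standard construction of a potential in the absence of negative cycles. For a rectifiable path $\zeta$, let $\Theta(\zeta)$ be the change of $\arg(\cdot-o)$ along $\zeta$, divided by $2\pi$. Fix $x_*\in X$ and put
$$\mu(x)=\inf\{\operatorname{len}\zeta-2c\,\Theta(\zeta):\zeta\text{ runs from }x_*\text{ to }x\text{ in }X\}.$$
Closing each $\zeta$ by one fixed return path and applying (15) shows that $\mu(x)$ is finite.

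Let $\zeta$ be any rectifiable path from $x$ to $x'$. Appending $\zeta$, or its reverse, to the paths in the infimum gives
$$|\mu(x')-\mu(x)+2c\,\Theta(\zeta)|\le\operatorname{len}\zeta.\tag{16}$$
Define
$$g(x)=\mu(x)+\frac c\pi\arg(x-o)\pmod{2c}.$$
By (16), $g$ is $1$-Lipschitz, and its lift changes along any path by at most the length of that path. Along $\Gamma$, the total change is $2c$, which is the whole length of $\Gamma$. Equality must therefore hold on every subarc, so $g$ is an arclength coordinate on $\Gamma$. ∎
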